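# An Arithmetic Regularity Condition for Farkas-Type Theorems and Lagrangian Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frenk and Kassay proved a Farkas-type theorem and strong Lagrangian duality for nearly $K$-subconvexlike functions $f$, assuming that $f(D)+K\subset\mathbf R^m$ has a nonempty relative interior. We replace this assumption by a strictly weaker arithmetic condition. For feasible continuous constraints satisfying a convexified Slater condition, the new condition is necessary and sufficient for strong duality to hold for all objectives that are Borel along paths and, jointly with the constraints, nearly subconvexlike with a given weight. For algebraic weights we give an explicit criterion in terms of Galois conjugates. We also show that, for nearly subconvexlike Borel data on a Polish space, the relative interior assumption can be deleted from the duality theorem of Frenk and Kassay.

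**Keywords:** nearly convex sets, Farkas-type theorems, Lagrangian duality, constraint qualifications.

## 1. Introduction

A function $f:D\to\mathbf R^m$ is nearly subconvexlike with respect to a convex cone $K$ if $f(D)+ri(K)$ is closed under convex combinations with one fixed weight $\alpha\in(0,1)$. The main results of Frenk and Kassay for this class (Ref. 1, Theorems 3.3 and 4.1) require $ri(f(D)+K)\ne\emptyset$. Later duality theorems for nearly convex and almost convex problems retain assumptions of this type (Refs. 2-5). Such an assumption fails as soon as a nonconstant equality constraint takes only countably many values. Our purpose is to determine what should replace it.

In Section 2 we factor out of a nearly convex set the directions of all its segments and study what remains. The assumption of Ref. 1 means that a single point remains. In Section 3 we prove a Farkas-type theorem when the remaining set has coordinates in the field $\mathbf Q(\alpha)$ and surrounds the origin in an algebraic sense. It contains both Farkas-type theorems of Ref. 1. In Section 4 we derive strong duality and prove our main result, Theorem 4.2. It states that, for feasible continuous constraints under a convexified Slater condition, these two requirements are exactly what is needed for duality to hold for the whole class of admissible objectives. Section 5 contains the conclusions.

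## 2. On the structure of nearly convex sets

Throughout, $0<\alpha<1$, $\theta:=\alpha(1-\alpha)$ and $\mathbf F:=\mathbf Q(\alpha)$. We write $co$, $lin$, $aff$ and $cl$ for the convex hull, linear hull, affine hull and closure, and $ri$ for the interior relative to the affine hull. Standard facts on convex sets are taken from Ref. 6.

A set $S\subset\mathbf R^m$ is *$\alpha$-convex* if $\alpha S+(1-\alpha)S\subset S$. We first list some combinations under which such a set is closed. The argument for part (b) is familiar from the simulation of dice by a biased coin (Ref. 7; see also Ref. 8).

**Lemma 2.1.** Let $S$ be $\alpha$-convex and $s_0,\dots,s_r\in S$.

(a) If $\binom{2n}{n}\ge r$, then $s_0+\theta^n\sum_{i=1}^r(s_i-s_0)\in S$.

(b) If $P_1,\dots,P_r\in\mathbf Z[t]$ are positive on $(0,1)$ and have sum $1$, then $\sum_iP_i(\alpha)s_i\in S$.

**Proof.** By induction on $N$, the set $S$ contains every combination of $2^N$ of its points, with repetitions allowed, in which the weight $\alpha^j(1-\alpha)^{N-j}$ is used $\binom Nj$ times. For (a), take $N=2n$, give the weight $\theta^n$ to each of $s_1,\dots,s_r$, and give all other weights to $s_0$.

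For (b), recall the classical theorem that a polynomial positive on $(0,1)$ is, for all large $N$, a nonnegative combination of the polynomials $t^j(1-t)^{N-j}$. (Divide out the powers of $t$ and $1-t$ and apply Pólya's theorem, Ref. 9, Section 2.24.) Thus $P_i=\sum_jc_{ij}t^j(1-t)^{N-j}$ with $c_{ij}\ge0$. The polynomials $t^j(1-t)^{N-j}$ form a $\mathbf Z$-basis of the integer polynomials of degree at most $N$. Hence the $c_{ij}$ are integers and $\sum_ic_{ij}=\binom Nj$. Give $c_{ij}$ copies of the $j$-th weight to $s_i$. $\square$

The next result is essentially due to Aleman (Ref. 10).

**Lemma 2.2.** If $S$ is $\alpha$-convex, then $cl(S)$ is convex. If also $ri(S)\neq\emptyset$, then $ri(cl(S))\subset S$.

**Proof.** The closed set $cl(S)$ contains an interior point of each of its chords, so it is convex. For $o\in ri(S)$ and $s\in S$, the points $\alpha^no+(1-\alpha^n)s$ lie in $ri(S)$. So $ri(S)$ is dense in $cl(S)$.

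Given $y\in ri(cl(S))$, choose $o\in ri(S)$ so close to $y$ that $z:=(y-\alpha o)/(1-\alpha)\in cl(S)$. For $s\in S$ close to $z$ we have $(y-(1-\alpha)s)/\alpha\in ri(S)$, and hence $y\in S$. $\square$

**Definition 2.1.** For a nonempty $\alpha$-convex set $S$, let $W$ be the linear hull of the directions of all segments contained in $S$, and let $q$ be the orthogonal projection onto $W^\perp$. The $\alpha$-convex set $T:=q(S)$ is the *reduction* of $S$.

**Lemma 2.3.** Let $S$ be nonempty and $\alpha$-convex.

(a) $S$ contains a set $a+O$, where $O$ is an open ball of $W$ centred at $0$.

(b) $ri(S)\ne\emptyset$ if and only if $T$ is a single point.

(c) If countably many translates of a subspace $L\subset W$ cover $S$, then $L=W$.

**Proof.** Apply Lemma 2.1(a) with $s_1,\dots,s_r$ running through segments of $S$ whose directions form a basis of $W$. This proves (a). By (a), both conditions in (b) say that $aff(S)$ is a translate of $W$. For (c), note that a segment not parallel to $L$ meets uncountably many translates of $L$. $\square$

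To compute $W$ we use analytic sets, that is, Borel images of Borel subsets of Polish spaces. They are closed under finite sums, finite intersections and linear maps, and they have the Baire property (Ref. 11). We also need two theorems on sums.

- If a subset $E$ of a line is nonmeager and has the Baire property, then $E+E$ contains a nondegenerate segment (the Piccard-Pettis theorem).
- If a continuum $\Gamma$ has an affine hull of dimension $d$, then the sum of $d$ copies of $\Gamma$ has a nonempty relative interior (Banakh, Jabłońska and Jabłoński, Ref. 12, Theorem 3).

Their combination follows the automatic continuity arguments for midconvex functions, as in Ref. 12.

**Theorem 2.1.** If $A$ is an analytic subset of a nonempty $\alpha$-convex set $S$, then $q(A)$ contains no continuum with more than one point.

**Proof.** Suppose it does. Then for some $d$ the sum $B$ of $d$ copies of $A$ is an analytic set such that $q(B)$ contains a nondegenerate segment $I$. Take $a+O\subset S$ from Lemma 2.3, let $2\varepsilon$ be the radius of $O$, and let $(w_j)$ be a dense sequence in $W$. Put
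$$B_j:=\{b\in B\mid \|b-qb-w_j\|<\varepsilon\}.$$
The analytic sets $I_j:=I\cap q(B_j)$ cover $I$. One of them is nonmeager in $I$, and for this $j$ the set $I_j+I_j$ contains a nondegenerate segment $J\subset W^\perp$.

Every $u\in J$ equals $q(b+b')$ with $b,b'\in B_j$, and then $u+2w_j+a\in b+b'+a+O$. So a translate of $J$ lies in the sum of $2d+1$ copies of $S$. By Lemma 2.1(a), $S$ contains a translate of $\theta^nJ$ for some $n$. The direction of $J$ therefore lies in $W\cap W^\perp$, a contradiction. $\square$

The following two properties make up the new regularity condition.

**Definition 2.2.** A nonempty set $T\subset\mathbf R^m$ is *$\alpha$-rational* if all points of $T-T$ have coordinates in $\mathbf F$ with respect to some basis of $lin(T-T)$. The origin is an *$\alpha$-inner point* of $T$ if $0\in T$ and for each $u\in T$ there is an integer $n\ge0$ with $-\theta^nu\in T$.

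Equivalently, $T$ is $\alpha$-rational if elements of $T-T$ that are linearly independent over $\mathbf F$ are so over $\mathbf R$. When $0\in T$, we may replace $T-T$ by $T$ here. Single points are $\alpha$-rational, and $\alpha$-rational sets are countable.

Let $M$ be the $\mathbf Z[\alpha]$-module generated by $T-T$. If $T$ is $\alpha$-rational and $0\in T+\theta M$, then $T\subset M$, and we use coordinates to regard $T$ as a subset of some $\mathbf F^d$.

Let $\Sigma$ be the set of field embeddings $\sigma:\mathbf F\to\mathbf R$ with $0<\sigma(\alpha)<1$, acting coordinatewise on $\mathbf F^d$. We call $\alpha$ *simple* if $\Sigma=\{id\}$. This means that $\alpha$ is algebraic and has no other conjugate in $(0,1)$. All rational weights are simple, and so is $1/\sqrt2$.

For algebraic $\alpha$, inner points obey a local-global principle. There are several related results. Conjugates in $(0,1)$ occur in the study of weights outside $[0,1]$ (Refs. 8, 13). Descriptions by a convexity condition and a congruence are known for midconvex subsets of $\mathbf Q$ (Ref. 14) and for the existence of dyadic points in rational polyhedra (Ref. 15).

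**Theorem 2.2.** Let $\alpha$ be algebraic and let $T\subset\mathbf F^d$ be nonempty and $\alpha$-convex. The origin is an $\alpha$-inner point of $T$ if and only if

(i) $0\in T+\theta M$, and

(ii) $0\in ri(co(\sigma T))$ for every $\sigma\in\Sigma$.

**Proof.** If the origin is $\alpha$-inner, then (i) is clear. Since $\sigma(\theta)>0$, a linear functional that is nonnegative on $\sigma T$ vanishes there, which gives (ii).

Now assume (i) and (ii). We first show that every finite list of points of $T$ extends to a list $u_1,\dots,u_r\in T$ for which there are polynomials $n_i\in\mathbf Z[t]$ with
$$n_i>0\ \text{ on }[0,1],\qquad \sum_in_i(\alpha)u_i=0. \tag{1}$$

By (ii) and the finiteness of $\Sigma$, we can extend the list so that the $\sigma(u_i)$ positively span $lin(\sigma T)$ for each $\sigma\in\Sigma$. Writing $-\sum_i\sigma(u_i)$ as a nonnegative combination gives a real linear relation among the $\sigma(u_i)$ with strictly positive coefficients.

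Let $b_1,\dots,b_e\in\mathbf F^r$ be a basis of the $\mathbf F$-linear relations among the $u_i$. Field embeddings preserve the rank of a matrix, so the positive relation has the form $\sum_jx_{j\sigma}\sigma(b_j)$ with real $x_{j\sigma}$. The numbers $\sigma(\alpha)$ are distinct. By interpolation there are $g_j\in\mathbf Q[t]$ with $g_j(\sigma(\alpha))$ arbitrarily close to $x_{j\sigma}$ for all $\sigma\in\Sigma$. For a close enough choice, the relation $c:=\sum_jg_j(\alpha)b_j$ satisfies $\sigma(c_i)>0$ for all $i$ and $\sigma$.

Write $c_i=n_i(\alpha)$ with $n_i\in\mathbf Q[t]$, and let $\mu$ be the minimal polynomial of $\alpha$. Each $n_i$ is positive at all zeros of $\mu$ in $[0,1]$. Adding a large integer multiple of $\mu^2$ and clearing denominators yields (1).

Next we prove $0\in T$. Put $\tau:=t(1-t)$. By (i) there are $u_i\in T$ and $h_i\in\mathbf Z[t]$ with
$$0=u_1+\theta\sum_{i\ge2}h_i(\alpha)(u_i-u_1).$$
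Extend the list so that (1) holds, with $h_i=0$ for the new points. Set $z_i:=\tau h_i$ for $i\ge2$ and $z_1:=1-\sum_{i\ge2}z_i$. Then $\sum_iz_i(\alpha)u_i=0$.

Since $\tau(1-\tau)^s\to0$ uniformly on $[0,1]$, we can fix $s$ such that the polynomials $m_i:=\tau(1-\tau)^sn_i$ have a sum $N<1$ on $[0,1]$. On this interval $m_i\ge c'\tau$ and $z_i\ge-c''\tau$ for some constants $c',c''>0$. Hence there is a positive integer $J$ with $z_i+Jm_i>0$ on $(0,1)$ for all $i$. Define
$$P_i:=(1-N)^Jz_i+m_i\sum_{j=0}^{J-1}(1-N)^j\in\mathbf Z[t].$$
Then $\sum_iP_i=1$ and $\sum_iP_i(\alpha)u_i=0$. Moreover, $P_i\ge(1-N)^J(z_i+Jm_i)>0$ on $(0,1)$. Lemma 2.1(b) gives $0\in T$.

Finally, let $u\in T$ and take (1) with $u_1=u$. After multiplying by an integer we may assume $n_1>1$ on $[0,1]$. For large $k$, the polynomials $\tau^k(n_1-1),\tau^kn_2,\dots,\tau^kn_r$ are positive on $(0,1)$ and have sum less than $1$ there. Use them as weights for $u_1,\dots,u_r$ and give the remaining weight to $0$. Lemma 2.1(b) shows that $-\theta^ku\in T$. $\square$

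**Example 2.1.** (The conjugates cannot be ignored.) Suppose $\alpha$ is not simple, take $\sigma\in\Sigma\setminus\{id\}$, and let $T_\sigma:=\{u\in\mathbf F\mid\sigma(u)\ge0\}$. This set is $\alpha$-convex and $\alpha$-rational, and it contains $0$ and $1$. If $r$ is a rational number strictly between $\alpha$ and $\sigma(\alpha)$, then one of $\pm(\alpha-r)$ is a negative element of $T_\sigma$. So $0\in ri(co(T_\sigma))$. But the origin is not $\alpha$-inner, since $-\theta^n\notin T_\sigma$ for all $n$.

## 3. Farkas-type theorems without relative interior

Let $D$ be a nonempty set, $K\subset\mathbf R^m$ a nonempty convex cone with dual cone $K^*$, and $f:D\to\mathbf R^m$. We ask when
$$0\notin f(D)+ri(K) \tag{2}$$
implies
$$\exists\,y^*\in K^*\cap aff(f(D)+K),\ y^*\ne0:\qquad (y^*)^Tf(x)\ge0\quad\forall x\in D. \tag{3}$$
For cones with nonempty interior, the validity of such an alternative is characterized in Ref. 16. Our concern is with cones having empty interior.

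We begin with a separation theorem. Its last step is a Hahn-Banach argument in the spirit of Rodé (Ref. 17), with the averaging device of Agnew and Morse (Ref. 18). Separation in groups under core-type conditions has recently been studied by Li and Mastroeni (Ref. 19).

**Theorem 3.1.** Let $S$ be a nonempty $\alpha$-convex set with $0\notin S$, and let the origin be an $\alpha$-inner point of its reduction $T$. Then there are a nonzero $\ell\in W$ and a real-valued $\mathbf F$-linear function $\psi$ on the $\mathbf F$-linear hull of $T$ such that
$$\ell^Ts\ge\psi(qs)\qquad\forall s\in S.$$
If $T$ is also $\alpha$-rational, then $0\notin ri(co(S))$.

**Proof.** We first separate inside $W$. Since $0\in T$, the $\alpha$-convex set $S_0:=S\cap W$ contains a point $s_0$. In particular, $W\ne\{0\}$. Take $a+O\subset S$ from Lemma 2.3, and choose $b\in S$ and $n$ with $qb=-\theta^nqa$. Two applications of Lemma 2.1(a) give
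$$A:=s_0+\theta^n(a+O-s_0)\subset S,\qquad s_0+\theta(A+b-2s_0)\subset S.$$
The last set is a nonempty open subset of $W$. By Lemma 2.2, the origin is not interior, relative to $W$, to the convex set $cl(S_0)$. Hence some nonzero $\ell\in W$ satisfies
$$\kappa:=\inf\{\ell^Ts\mid s\in S_0\}\ge0.$$

For $u\in T$ define
$$g(u):=\inf\{\ell^Ts\mid s\in S,\ qs=u\}-\kappa\in[-\infty,\infty).$$
Then $g(0)=0$. Combining points of $S$ with points of $S_0$, by $\alpha$-convexity and by Lemma 2.1(a), we obtain
$$g(\alpha u)\le\alpha g(u),\qquad g(\theta(u+u'))\le\theta\,(g(u)+g(u'))\qquad(u,u'\in T). \tag{4}$$

Since $0\in T$ and $\alpha T\subset T$, the module $M$ is the additive group generated by $T$. Let $u\in M$. As the origin is $\alpha$-inner, some $\theta^ku$ is a sum of elements of $T$. By Lemma 2.1(a), $\theta^nu\in T$ for all large $n$. By (4) with $u'=0$, the sequence $\theta^{-n}g(\theta^nu)$ is then nonincreasing. Let $\delta(u)<\infty$ be its limit. We have $\delta\le g$ on $T$, and on $M$
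$$\delta(0)=0,\qquad \delta(\alpha u)\le\alpha\delta(u),\qquad \delta(u+u')\le\delta(u)+\delta(u').$$
In particular, $0\le\delta(u)+\delta(-u)$, so $\delta$ is finite.

The function $\bar\delta(u):=\lim_j\delta(ju)/j$ exists by subadditivity and lies between $-\delta(-u)$ and $\delta(u)$. It is subadditive and homogeneous for positive integers, so it extends to a $\mathbf Q$-sublinear function on the $\mathbf Q$-linear hull of $M$. The Hahn-Banach theorem over $\mathbf Q$ gives an additive $\chi:M\to\mathbf R$ with $\chi\le\bar\delta\le\delta$. It follows that
$$-\delta(-u)\le\alpha^{-n}\chi(\alpha^nu)\le\delta(u)\qquad(n\ge0).$$
Fix a Banach limit and let $\psi(u)$ be its value on this bounded sequence. Then $\psi$ is additive and $\psi\le\delta$, and shift invariance gives $\psi(\alpha u)=\alpha\psi(u)$. So $\psi$ is $\mathbf Z[\alpha]$-linear and extends $\mathbf F$-linearly. For $s\in S$,
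$$\psi(qs)\le g(qs)\le\ell^Ts.$$

If $T$ is $\alpha$-rational, a maximal $\mathbf F$-independent subset of $T$ is independent over $\mathbf R$. Hence there is $z\in W^\perp$ with $\psi(u)=z^Tu$ on $T$. The functional $(\ell-z)^Ts$ is nonnegative on $S$ and nonconstant on $S_0$. Thus $0\notin ri(co(S))$. $\square$

The next definition allows us to treat both function classes of Ref. 1 together.

**Definition 3.1.** An *$\alpha$-kernel* of $f$ is an $\alpha$-convex set $S$ with
$$S+ri(K)\subset S\subset f(D)+ri(K)\subset cl(S).$$
The function $f$ is *$\alpha$-subconvexlike* if $f(D)+ri(K)$ is $\alpha$-convex. Whenever $f$ is assumed to be $\alpha$-subconvexlike, we use this set as its kernel.

Every kernel satisfies $lin(K)\subset W$ and $cl(S)=cl(f(D)+K)$. Consequently
$$ri(co(S))=ri(co(f(D)+K)). \tag{5}$$

**Theorem 3.2.** Let $f$ have an $\alpha$-kernel with reduction $T$. Suppose that either $0\notin ri(co(T))$ or
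$$T\text{ is }\alpha\text{-rational and the origin is an }\alpha\text{-inner point of }T. \tag{AR}$$
Then (2) implies (3).

**Proof.** In both cases $0\notin ri(co(S))$. In the first case this follows from $q(ri(co(S)))=ri(co(T))$, and in the second from Theorem 3.1.

Let $E:=aff(f(D)+K)$. If $0\in E$, use (5) to separate $0$ from $co(f(D)+K)$ within $E$. If $0\notin E$, take the point of $E$ nearest to $0$. Either way we obtain a nonzero $y^*\in E$ with $(y^*)^T(f(x)+k)\ge0$ for all $x\in D$ and $k\in K$. Replacing $k$ by $tk$ and letting $t\to\infty$ and $t\to0$ gives (3). $\square$

The hypothesis holds whenever $T$ is a single point, and this special case contains Theorems 3.3 and 3.4 of Ref. 1. In the former, $f(D)+ri(K)$ is a kernel with nonempty relative interior, by Theorem 3.2 of that paper. In the latter, the convex set $ri(cl(f(D)+K))=ri(f(D)+K)$ is a kernel, by the same theorem. Example 4.1 below shows that the extension is strict.

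We now identify a case in which no regularity condition has to be checked. A function is *continuous modulo $lin(K)$* if its projection onto $lin(K)^\perp$ is continuous.

**Lemma 3.1.** Let $f$ be $\alpha$-subconvexlike and let $\gamma:[0,1]\to D$. If $f\circ\gamma$ is Borel and continuous modulo $lin(K)$, then $f(\gamma(1))-f(\gamma(0))\in W$.

**Proof.** For $k_0\in ri(K)$, the set $A:=f(\gamma([0,1]))+k_0$ is an analytic subset of the kernel. Since $q$ vanishes on $lin(K)$, the set $q(A)$ is a continuum. By Theorem 2.1 it is a single point. $\square$

**Corollary 3.1.** Let $D$ be a path-connected topological space. If $f$ is $\alpha$-subconvexlike, Borel and continuous modulo $lin(K)$, then (2) implies (3).

**Proof.** By Lemma 3.1 the reduction is a single point, so Theorem 3.2 applies. $\square$

For algebraic weights and $\alpha$-rational reductions we can list all obstructions to the Farkas-type theorem.

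**Theorem 3.3.** Let $\alpha$ be algebraic, and let $f$ have an $\alpha$-kernel with an $\alpha$-rational reduction $T$. If (2) holds, then at least one of the following is true:

(a) relation (3) holds;

(b) $0\notin T+\theta M$;

(c) $0\in T+\theta M$, and $0\notin ri(co(\sigma T))$ for some $\sigma\in\Sigma\setminus\{id\}$.

In particular, for simple $\alpha$ only (a) and (b) occur.

**Proof.** Suppose all three fail. Theorem 3.2 gives $0\in ri(co(T))$. Theorem 2.2 then gives (AR), and so (a) holds by Theorem 3.2, a contradiction. $\square$

Neither (b) nor (c) can be omitted. The counterexample of Frenk and Kassay (Ref. 1, Example 3.1) is of type (b), with $T$ a copy of $\sqrt2/2+(\mathbf Q\cap[-2,2])$ and $M=\mathbf Q$. For an algebraic $\alpha$ that is not simple, the identity on $T_\sigma\setminus\{0\}$ with $K=\{0\}$ is of type (c) only.

## 4. Applications to Lagrangian duality

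Let $C\subset\mathbf R^p$ be a nonempty closed convex cone, $F:D\to\mathbf R$ and $G:D\to\mathbf R^p$. Put $f:=(F,G)$, $K:=\mathbf R_+\times C$ and $U:=G(D)+C$. We consider the problems
$$v(P):=\inf\{F(x)\mid x\in D,\ G(x)\in-C\}, \tag{P}$$
$$v(LD):=\sup_{\lambda\in C^*}\phi(\lambda),\qquad \phi(\lambda):=\inf_{x\in D}\{F(x)+\lambda^TG(x)\}. \tag{LD}$$
*Strong duality* means that $\phi(\lambda)=v(P)$ for some $\lambda\in C^*$. When (P) has an optimal solution, this is equivalent to the existence of a saddlepoint of the Lagrangian (Ref. 1, Lemma 4.1).

We use feasibility together with a convexified Slater condition:
$$0\in U\quad\text{and}\quad0\in ri(co(U)). \tag{WS}$$
This is weaker than the condition $0\in ri(U)$ of Ref. 1. The following lemma is standard.

**Lemma 4.1.** Assume (WS). If $r\in\mathbf R$ and $(r,0)\notin ri(co(f(D)+K))$, then $\phi(\lambda)\ge r$ for some $\lambda\in C^*$. In particular, $v(LD)$ is attained whenever it is finite.

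**Proof.** Proper separation gives $(\mu,\lambda)$ such that $\mu(t-r)+\lambda^Ty$ is nonnegative and not identically zero for $(t,y)\in f(D)+K$. Then $\mu\ge0$ and $\lambda\in C^*$. By (WS) we have $\mu\ne0$, and so $\phi(\lambda/\mu)\ge r$.

This applies to $r=v(LD)$. Otherwise $(r-\varepsilon,0)\in co(f(D)+K)$ for some $\varepsilon>0$, which would give $\phi\le r-\varepsilon$ on $C^*$. $\square$

**Theorem 4.1.** If (WS) holds and $f$ has an $\alpha$-kernel whose reduction satisfies (AR), then strong duality holds.

**Proof.** By feasibility and weak duality, we may assume that $r:=v(P)$ is finite. Then $(r,0)\notin f(D)+ri(K)$, so the kernel $S$ does not contain $(r,0)$. Since $(r,0)\in W$, the set $S-(r,0)$ has the same reduction as $S$. Theorem 3.1 and (5) give $(r,0)\notin ri(co(f(D)+K))$. Now apply Lemma 4.1. $\square$

For feasible $\bar x$ we have $f(\bar x)\in W\cap cl(S)$. Hence a one-point reduction equals $\{0\}$ and satisfies (AR). Theorem 4.1 therefore contains Theorem 4.1 of Ref. 1.

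**Corollary 4.1.** Let $f$ be $\alpha$-subconvexlike and assume (WS). Strong duality holds in each of the following cases.

(a) $f(D)$ is analytic and $ri(U)\ne\emptyset$.

(b) $D$ is path-connected, $G$ is continuous and $F$ is Borel.

(c) $\alpha$ is simple, $C=C_1\times\{0\}$ with $int(C_1)\neq\emptyset$, and the equality constraints take their values in $\mathbf F$.

**Proof.** Here $T=q(\{0\}\times U)$, so (WS) gives $0\in T\cap ri(co(T))$. In case (a), the kernel is analytic and $T$ contains a nonempty open subset of $aff(T)$. Theorem 2.1 forces $T=\{0\}$. In case (b), Lemma 3.1 gives $T=\{0\}$. In case (c), Lemma 2.3(c) gives $W=lin(K)$. So $T$ is a copy of the range of the equality constraints, and (AR) follows from Theorem 2.2. In all cases Theorem 4.1 applies. $\square$

By (a), the assumption $ri(f(D)+K)\ne\emptyset$ can be deleted from the nearly subconvexlike case of Theorem 4.1 of Ref. 1 whenever $F$ and $G$ are Borel functions on a Polish space. Some measurability is needed in (a) and (b). Indeed, take $D=\mathbf R$, $G(x)=x$, $C=\{0\}$, $\alpha=1/2$ and a discontinuous additive $F$. Then $v(P)=0$ and $v(LD)=-\infty$.

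We turn to necessity. Strong duality for an individual nonconvex problem has been analysed through the joint image of the objective and the constraints, shifted by the optimal value (Ref. 20). The next theorem instead concerns a whole class of objectives, and its criterion involves only the constraints.

Let $D$ be a topological space, and define
$$V:=lin(C)+lin\{G(x)-G(x')\mid x,x'\text{ are joined by a path in }D\}.$$
Let $\rho$ be the orthogonal projection onto $V^\perp$, and put $T_G:=\rho(G(D))$. Call $F$ *admissible* if $(F,G)$ is $\alpha$-subconvexlike and $F\circ\gamma$ is Borel for every path $\gamma$ in $D$. Admissible objectives exist exactly when $G(D)+ri(C)$ is $\alpha$-convex.

**Theorem 4.2.** Let $G$ be continuous, let $G(D)+ri(C)$ be $\alpha$-convex, and assume (WS). The following statements are equivalent.

1. Strong duality holds for every admissible $F$.
2. $v(P)=v(LD)$ for every admissible $F$ that is constant on each path component of $D$.
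3. $T_G$ is $\alpha$-rational and the origin is an $\alpha$-inner point of $T_G$.

If $\alpha$ is algebraic, they are also equivalent to:

4. $T_G$ is $\alpha$-rational and $0\in ri(co(\sigma T_G))$ for every $\sigma\in\Sigma\setminus\{id\}$.

In particular, for simple $\alpha$ they hold if and only if $T_G$ is $\alpha$-rational.

**Proof.** Put $U_0:=G(D)+ri(C)$. The set $T_G=\rho(U_0)=\rho(U)$ is $\alpha$-convex, and (WS) gives $0\in T_G\cap ri(co(T_G))$. So 3 and 4 are equivalent for algebraic $\alpha$, by Theorem 2.2. Clearly 1 implies 2.

Assume 3, and let $F$ be admissible. By Lemma 3.1, $\mathbf R\times V\subset W$. Since $T_G$ is countable, countably many translates of $\mathbf R\times V$ cover the kernel. Lemma 2.3(c) gives $W=\mathbf R\times V$, and so $T=\{0\}\times T_G$. Theorem 4.1 now yields 1.

It remains to derive 3 from 2. Let $h:T_G\to\mathbf R$ satisfy
$$h(\alpha u+(1-\alpha)u')\le\alpha h(u)+(1-\alpha)h(u')\qquad(u,u'\in T_G), \tag{6}$$
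and take $F:=h\circ\rho\circ G$. This objective is constant on path components. It is admissible, because
$$f(D)+ri(K)=\{(t,y)\mid y\in U_0,\ t>h(\rho y)\}$$
is $\alpha$-convex. Every feasible $x$ has $\rho G(x)=0$, so $v(P)=h(0)$. By statement 2 and Lemma 4.1, there is $\lambda\in C^*$ with
$$h(\rho y)+\lambda^Ty\ge h(0)\qquad\forall y\in U. \tag{7}$$
We apply (7) to two kinds of functions $h$.

First let
$$\Phi:=\{u\in T_G\mid-\theta^nu\in T_G\text{ for some }n\ge0\}.$$
Then $0\in\Phi$. We claim that $u,u'\in T_G$ and $w:=\alpha u+(1-\alpha)u'\in\Phi$ imply $u,u'\in\Phi$. The set $T_G$ is closed under multiplication by $\alpha$ and by $1-\alpha$. So for some $n$ it contains both $-\theta^nw$ and $\theta^n(1-\alpha)u'$. By Lemma 2.1(a) it contains $\theta$ times their sum, namely $-\theta^{n+1}\alpha u$. Hence it contains $-\theta^{n+2}u$. The argument for $u'$ is symmetric, which proves the claim. It follows that the function $h$ equal to $1$ on $\Phi$ and $0$ elsewhere satisfies (6).

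Suppose $\rho y'\notin\Phi$ for some $y'\in U_0$. Feasibility and $C+ri(C)\subset ri(C)$ give $ri(C)\subset U_0$. For $c\in ri(C)$, the points $y_n:=\alpha^ny'+(1-\alpha^n)c$ therefore lie in $U_0$. By the claim, $\rho y_n=\alpha^n\rho y'\notin\Phi$. So (7) gives $\lambda^Ty_n\ge1$. Letting $n\to\infty$ and then $c\to0$ yields a contradiction. Thus $\Phi=T_G$, and the origin is $\alpha$-inner.

Second, let $\psi$ be any real-valued $\mathbf F$-linear function on the $\mathbf F$-linear hull of $T_G$. Applying (7) to $h=\pm\psi$ gives vectors $\lambda_\pm$ with
$$\psi(\rho y)+\lambda_+^Ty\ge0,\qquad-\psi(\rho y)+\lambda_-^Ty\ge0\qquad\forall y\in U.$$
The sum of the left sides is linear in $y$ and nonnegative on $U$, so it vanishes on $U$ by (WS). Hence $\psi(\rho y)=-\lambda_+^Ty$ on $U$. The space $V$ is spanned by differences of points of $U$ having the same image under $\rho$. Therefore $\lambda_+\perp V$, and $\psi(u)=-\lambda_+^Tu$ on $T_G$.

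Now let $u_1,\dots,u_r\in T_G$ be independent over $\mathbf F$, and suppose $\sum_ic_iu_i=0$ with real $c_i$. Choosing $\psi$ with $\psi(u_i)=c_i$ gives
$$\sum_ic_i^2=-\lambda_+^T\sum_ic_iu_i=0.$$
So the $u_i$ are independent over $\mathbf R$, and $T_G$ is $\alpha$-rational. $\square$

If the path components of $D$ are open, then the objectives in statement 2 are continuous. This is the case for manifolds and for products of a convex subset of $\mathbf R^n$ with a set of integer points. The same criterion then characterizes strong duality for all continuous admissible objectives.

With the discrete topology, Theorem 4.2 applies to arbitrary sets $D$, with no continuity or measurability restrictions. Taking $D=T_\sigma$, $G(u)=u$ and $C=\{0\}$ shows that Corollary 4.1(c) fails for every weight that is not simple.

Frenk and Kassay ask for classes of nonconvex problems having their generalized convexity properties. Equal-weight averages form one such class. For path-connected spaces, the existence of averages with prescribed values goes back to Seymour and Zaslavsky (Ref. 21).

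**Example 4.1.** (Strong duality although $ri(f(D)+K)$ and $ri(U)$ are empty.) Let $X$ be a topological space, $F_0:X\to\mathbf R$ Borel and $G_0:X\to\mathbf R^p$ continuous. Let $D$ be the disjoint union of the spaces $X^N$, $N\ge1$, and put
$$f(x_1,\dots,x_N):=\frac1N\sum_{i=1}^N(F_0(x_i),G_0(x_i)).$$
The set $f(D)$ consists of the rational convex combinations of the values of $(F_0,G_0)$. So $f$ is $1/2$-subconvexlike for every $C$. Under (WS), Theorem 4.2 gives strong duality whenever $\rho(G_0(X))$ is $1/2$-rational.

For instance, let $X=[-1,1]\times\{-1,1,\beta\}$ with $\beta>1$, let $G_0(s,j)=(s,j)$, and let $C=\{0\}$. Then (WS) holds and $V=\mathbf R\times\{0\}$. Both $ri(f(D)+K)$ and $ri(U)$ are empty, since the last coordinate is nonconstant and takes countably many values. Nevertheless, for rational $\beta$, strong duality holds for every Borel $F_0$.

For irrational $\beta$, let $F_0(s,j)=-1$ if $j=\beta$ and $F_0(s,j)=0$ otherwise. No feasible tuple has an entry with $j=\beta$, so $v(P)=0$. Averaging the Lagrangian at $(0,\beta)$ and $(0,-1)$ with weights $1/(1+\beta)$ and $\beta/(1+\beta)$ gives $v(LD)\le-1/(1+\beta)$.

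## 5. Conclusions

The relative interior assumption in the theorems of Frenk and Kassay can be replaced by the strictly weaker condition (AR). For continuous constraints satisfying (WS), no further weakening is possible if strong duality is to hold for all admissible objectives. For rational weights, including König's weight $1/2$, the criterion is simply that the discrete part of the equality constraints has rational coordinates in some basis.

Two questions are not treated here. One is an analogue of Theorem 2.2 for transcendental weights, and the other is the extension to infinitely many constraints.
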